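# A Short Analysis of Parallel Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattanzi, Lavastida, Lu and Moseley showed that bisecting $k$-means, $k$-median and $k$-center, as well as centroid-linkage, can be parallelized if each decision is only required to be close to optimal. We give short proofs of their results. For the divisive methods we use one pointwise inequality and one potential function. For centroid-linkage we replace their recursive two-stage construction by a single loop, analyzed by summing reciprocal cluster sizes. This also lowers the closeness from $O(\log^2 n)$ to $8$, or to $O(\log n)$ for a distributed algorithm with $O(\log^2 n)$ rounds and near-linear memory.

**Keywords:** Hierarchical Clustering, Centroid-Linkage, Parallel and Distributed Algorithms

## 1 Introduction

A hierarchical clustering arranges a data set as the leaves of a binary tree. Divisive methods grow the tree from the root, solving a 2-clustering problem at every node. Agglomerative methods grow it from the leaves; centroid-linkage, for example, repeatedly merges the two clusters with the nearest centroids. In both families a decision may have to wait for linearly many earlier ones.

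Lattanzi et al. [9] removed this obstacle by allowing near-optimal decisions. Centroid-linkage is the harder case, because a merge moves a centroid and can create new close pairs. Their algorithm merges nearby sets recursively and then treats the leftover points in a second stage. The proceedings paper defers this algorithm, its analysis, and the approximation proof for the divisive methods to a full version. We have not seen that version, and our comparisons are with the account in [9].

The closest later work is by Bateni et al. They give a subquadratic sequential algorithm [2], and a $(1+\epsilon)$-approximate algorithm of polylogarithmic depth in constant dimension [3]. The latter relies on packing bounds and does not cover arbitrary dimension, where we know of no proof other than that of [9].

**Our Contribution:** We reprove the four algorithmic theorems of [9] without using any of its lemmas. The table lists the closeness, followed by the length of the dependency chains or the number of rounds.

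| Result in [9] | Bounds in [9] | Bounds here |
|---|---|---|
| Thm. 1: divisive, chains | $O(1)$, $O(\log n)$ | $5$ ($25$ for means), $O(\log n)$ |
| Thm. 2: centroid, chains | $O(\log^2 n)$, $\mathrm{poly}(\log n)$ | $8$, $O(\log^3 n)$ |
| Thm. 3: divisive, rounds | $O(1)$, $O(\log n)$ | the same |
| Thm. 6: centroid, rounds | $O(\log^2 n)$, $O(\log^2 n\log\log n)$ | $O(\log n)$, $O(\log^2 n)$ |

**Short Proofs:** The two main theorems follow directly from Lemmas 1 and 2. For centroid-linkage we keep a set of *active* clusters. One that has an active neighbor is absorbed with constant probability. One that has none absorbs everything near it, and then has either barely moved or grown by a constant factor. In every case its contribution to $\sum_{A\text{ active}}1/|A|$ shrinks.

**A Stricter Guarantee:** Following [9, Section 4.2], the table compares each merge with the minimum distance at the start of its merging step. The definition in [2, 3] updates the minimum after every merge. Section 5 proves Theorem 2 of [9] under that definition as well. The other proofs do not depend on it.

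**Earlier Ideas:** From [9] we take the goals of reducing size or diameter in each split, and of raising the minimum centroid distance geometrically. The fact that a centroid can move far only by gaining weight is used in [3], under the name weight-stability. Our coin tosses are the random mating of Miller and Reif [12].

## 2 Preliminaries

**Problem Input and Output:** We are given a set $S$ of $n$ distinct points with a metric $d$, and must return a binary tree with leaf set $S$. For centroid-linkage the points lie in a Euclidean space of any dimension. As in [9], the ratio of the largest to the smallest distance is polynomial in $n$. We write $\Lambda=\mathrm{poly}(n)$ for a given bound on it.

**Computational Model:** On an input of size $N$, each machine has memory $\tilde O(N^\gamma)$ for a constant $\gamma>0$, and the total memory is $\tilde O(N)$. Sorting and prefix sums take $O(1)$ rounds [7]. Hence so does computing a sum, minimum or maximum for every key, or sending a value to all items with a given key. Inner products, distances and centroids of vectors reduce to such sums. "With high probability" means with probability at least $1-n^{-c}$ for any desired constant $c$.

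**2-Clustering Costs:** The cost of a partition $(X_1,X_2)$ is computed from the distances of the points of each $X_i$ to a center $v_i\in X_i$, with the centers chosen optimally. The center, median and means objectives take the maximum, the sum and the sum of squares of these distances, respectively.

**Notation:** We write $\Delta(X)$ for the diameter of $X$, $\mu(X)$ for its centroid, and $B(x,r)$ for a closed ball. The distance between two clusters is the distance between their centroids. The centroid of a union is the size-weighted average of the centroids of its parts. So if $A'$ is the union of $A$ with clusters at distance at most $r$ from $A$, then

$$\|\mu(A')-\mu(A)\|\le\Big(1-\frac{|A|}{|A'|}\Big)\,r. \tag{1}$$

## 3 The Framework of Close Algorithms

We use the following notions from [9].

**Definition 1 ($\alpha$-close).** *A divisive algorithm is $\alpha$-close if each split costs at most $\alpha$ times the best split of the same set. A centroid algorithm is $\alpha$-close if, in each of its merging steps, every merged pair is at distance at most $\alpha$ times the minimum distance between clusters at the start of the step.*

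This is the convention of Algorithm 5 in [9], which holds the minimum distance $\delta$ fixed during a step. Likewise, Theorem 2 of [9] is derived from a step that merges at distance $O(\delta\log^2 n)$ and ends with minimum distance at least $(1+\epsilon)\delta$. We will construct such a step with $8\delta$ and $2\delta$ in place of these two bounds.

**Definition 2 (Dependency chains).** *A dependency chain is a sequence of decisions in which each one uses the outcome of its predecessor.*

The aim is to keep both $\alpha$ and the longest chain small.

## 4 Simple Parallel Algorithms for Clustering

### 4.1 Divisive $k$-Clustering

Starting from $X=S$, find the optimal centers $v_1,v_2$ of $X$, apply Algorithm 1, and recurse on each part that has more than one point.

```
Split(X, v1, v2)
1  V ← {x ∈ X : d(x,v1) ≤ d(x,v2)}, naming the centers so that |V| ≥ |X|/2
2  ρ ← max { d(x,v1) : x ∈ X }
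3  X1 ← V ∩ B(v1, ρ/4)
4  If |X1| < |X|/2, add arbitrary points of V to X1 until |X1| = ⌈|X|/2⌉
5  Return X1 and X2 = X \ X1
```
**Algorithm 1:** Splitting a Cluster

**Theorem 1.** *This divisive algorithm is $5$-close for the center and median objectives and $25$-close for the means objective. Its dependency chains have length $O(\log n)$.*

**Lemma 1.** *For any distinct $v_1,v_2\in X$ and for $i=1,2$, we have $v_i\in X_i$ and*

*(a) $d(x,v_i)\le 5\,d(x,\{v_1,v_2\})$ for all $x\in X_i$;*

*(b) $|X_i|\,\Delta(X_i)\le\frac23|X|\,\Delta(X)$.*

*Proof.* We have $v_1\in X_1\subseteq V$ and $v_2\notin V$. A point $x$ that is not placed with a nearest center lies in $V\setminus X_1$. Then $d(x,v_1)>\rho/4$, so $d(x,v_2)\le d(x,v_1)+\rho<5\,d(x,v_1)$. This gives (a).

For (b), note that $|X_2|\le|X|/2$, and that either $\Delta(X_1)\le\rho/2\le\Delta(X)/2$ or $|X_1|=\lceil|X|/2\rceil\le\frac23|X|$. ∎

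*Proof of Theorem 1.* Closeness follows from (a) by taking the maximum, the sum or the sum of squares. The potential $|X|\Delta(X)$ equals $n\Delta(S)$ at the root and is at least $\Delta(S)/\Lambda$ at every internal node. By (b), the tree has height $O(\log(n\Lambda))=O(\log n)$. A split depends only on the splits above it. ∎

*Remark.* The same proof covers Algorithm 3 of [9] itself, with its default parameter. That algorithm keeps with $v_i$ the set $B_i$ of points that have $v_i$ as nearest center and lie within $\Delta(X)/8$ of it. The remaining set $U$ goes to the smaller $B_i$ if $|U|\le|X|/4$, and is halved otherwise. A point of $U$ ends within $\Delta(X)$ of its center, so (a) holds with constant $8$. A side that receives nothing has diameter at most $\Delta(X)/4$. Any other side misses at least $|X|/8$ points: either the larger $B_i$, or a center and $\lfloor|U|/2\rfloor$ points of $U$. So (b) holds with constant $7/8$.

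### 4.2 Centroid-Linkage

**Theorem 2.** *There is a deterministic algorithm that is $8$-close to centroid-linkage and has dependency chains of length $O(\log^3 n)$. This holds in every normed space.*

Algorithm 2 performs one merging step on the current set $\mathcal C$ of clusters. It takes a scale $\delta$ and a radius $R\ge4\delta$. Here we will use $R=4\delta$; larger values are needed only in Section 4.3.

```
Separate(C, δ, R)
1  Mark every cluster active
2  while some cluster is active do
3      Let H be a graph on the active clusters that has an edge for every
         pair at distance ≤ 4δ and for no pair at distance > R
4      Each non-isolated vertex of H names a neighbor and tosses a fair coin;
         every tail that named a head joins that head
5      Each resting cluster within 4δ of an isolated vertex of H joins one
         such vertex
6      Each cluster absorbs those that joined it, merging along a balanced
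         binary tree
7      Each isolated vertex whose centroid moved by at most δ in line 6
         changes from active to resting
8  end
```
**Algorithm 2:** One Merging Step

**Lemma 2.** *In Algorithm 2:*

*(a) every merge is at distance at most $2R$;*

*(b) resting clusters are always more than $2\delta$ apart;*

*(c) the probability that some cluster is active after $t$ iterations is at most $n^2(3/4)^t$.*

*Proof.* (a) No cluster both joins and is joined, so the groups in line 6 are disjoint. The centroids in the group of $A$ lie in $B(\mu(A),R)$. By convexity, so does the centroid of any union of its members.

(b) Let $A$ be an isolated vertex. Before line 6, it is more than $4\delta$ from every other active cluster, and from every resting cluster that survives the iteration. A cluster that is resting after line 7 has moved by at most $\delta$ in this iteration. So if $A$ comes to rest, it is more than $2\delta$ from all other resting clusters. The surviving resting clusters have not moved, so (b) follows by induction.

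(c) Let
$$\Phi=\sum_{A\text{ active}}\frac1{|A|}.$$
An iteration creates no new term and increases none. If $A$ is not isolated, it is absorbed with probability $1/4$, and its term vanishes. If $A$ is isolated, then either it comes to rest and its term vanishes, or it moves by more than $\delta$. In the last case, (1) with $r=4\delta$ shows that its term is multiplied by less than $3/4$.

Each iteration therefore multiplies $\Phi$ by at most $3/4$ in expectation. Initially $\Phi\le n$, and $\Phi\ge1/n$ while any cluster is active. Markov's inequality gives (c). ∎

*Proof of Theorem 2.* Let $\delta_0=d(u,v)/\Lambda$ for any two input points $u\ne v$. All input distances lie between $\delta_0$ and $\Lambda^2\delta_0$. Starting from singletons, call Separate with $\delta=\delta_0,2\delta_0,4\delta_0,\dots$ and $R=4\delta$.

By (b), each call starts with minimum distance at least $\delta$. By (a), the algorithm is therefore $2R/\delta=8$-close. Centroids are never more than $\Delta(S)$ apart, so one cluster remains after $O(\log\Lambda)$ calls. By (c), there are $O(\log^2 n)$ iterations in all, with high probability. Each adds $O(\log n)$ to the length of a chain, even when every binary merge counts as a decision.

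To remove the randomness, note that (c) uses only pairwise independence of the coins, as in Luby's method [10]. Label the clusters by distinct nonzero vectors in $\mathbb F_2^m$, where $m=\lceil\log_2(n+1)\rceil$, and let each coin be the inner product of the label with a common seed. In each iteration, try all $O(n)$ seeds in parallel and keep one that minimizes the new $\Phi$. ∎

### 4.3 From Short Chains to Distributed Algorithms

**Parallelizing the Divisive Methods:** As in [9], we obtain the centers from known approximation algorithms. We use two facts that hold in any metric space.

- Any point, together with a point farthest from it, is a $2$-approximation for 2-center [6].
- Let $p=1$ for 2-median and $p=2$ for 2-means. Choose $v_1$ uniformly, and then $v_2$ with probability proportional to $d(v_1,v_2)^p$. The expected cost is $O(1)$ times the optimum. This is the case $k=2$ of [1, Section 5], whose argument uses only the triangle inequality.

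**Theorem 3.** *For each of the three objectives there is an $O(\log n)$-round divisive algorithm that is $O(1)$-close with high probability.*

*Proof.* Choose the centers as above. For median and means, keep the best of $O(\log n)$ parallel trials, which by Markov's inequality is an $O(1)$-approximation with high probability. Lemma 1 holds for arbitrary centers, so the splits are $O(1)$-close and the tree has $O(\log n)$ levels. Choosing the centers and running Algorithm 1, for all sets of one level at once, takes a constant number of sorts and prefix sums. ∎

**Parallelizing Centroid-Linkage:** We must implement lines 3–5 of Algorithm 2 without examining all pairs.

**Theorem 4.** *There is an algorithm that, with high probability, is $O(\log n)$-close to centroid-linkage and finishes in $O(\log^2 n)$ rounds with total memory $\tilde O(N)$.*

*Proof.* We use the hash functions of Datar et al. [4], amplified as in [8]. Let $k=\lceil c\log_2 n\rceil$ for a large constant $c$, and put $W=8k\delta$ and $R=2W$. Define
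$$h(x)=\Big(\Big\lfloor\frac{\langle g_j,x\rangle+b_j}{W}\Big\rfloor\Big)_{j=1}^k,$$
where the $g_j$ are standard Gaussian vectors and the $b_j$ are uniform in $[0,W)$, all independent.

Let $s=\|x-y\|$. A given coordinate of $h$ separates $x$ and $y$ with probability at most $\mathbb E|\langle g_j,x-y\rangle|/W\le s/W$. It agrees on them with probability at most $\Pr[|\langle g_j,x-y\rangle|<W]\le W/s$. Thus $h(x)=h(y)$ has probability at least $1/2$ if $s\le4\delta$, and at most $2^{-k}$ if $s>R$.

In each iteration, hash all centroids into buckets with $k$ fresh copies of $h$. Except with probability $n^2k2^{-k}$, every pair within $4\delta$ shares a bucket and no pair beyond $R$ does. So we may let $H$ connect the active clusters that share a bucket.

We never store $H$. Each bucket tells its members the names of two of its active clusters, or of all of them if there are fewer. Every active cluster thereby learns a neighbor, or learns that it is isolated. This suffices for line 4.

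An isolated cluster is the only active member of each of its buckets, so every resting cluster within $4\delta$ has been told its name. A resting cluster receives at most $2k$ names. It looks up which of these clusters are isolated and computes its exact distance to them. This implements line 5.

The new sizes and centroids are sums by key, and the binary tree on a group is read off from the ranks of its members. An iteration thus takes $O(1)$ rounds and $\tilde O(N)$ memory. As in the proof of Theorem 2, there are $O(\log^2 n)$ iterations and the closeness is $2R/\delta=32k$. ∎

*Remark.* For $\ell_p$ with $1\le p<2$, give $g_j$ independent $p$-stable entries [4]. These have bounded density and tails $\Pr[|g|>t]=O(1/t)$. The two bounds for a coordinate become $O((s/W)\log(W/s))$ for $s\le W/2$, and $O(W/s)$. Taking $W=\Theta(\delta k\log k)$ and $R=\Theta(W)$ gives closeness $O(\log n\log\log n)$.

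## 5 Closeness at Every Merge

Call a centroid algorithm *strictly $\alpha$-close* if its merges can be performed one at a time so that each is at distance at most $\alpha$ times the minimum distance at that moment. This is the notion used in [2, 3]. Lemma 2 does not give it, since an intermediate centroid may land very near another cluster.

**Theorem 5.** *In Euclidean space of any dimension there is a strictly $O(\log^2 n)$-close algorithm whose dependency chains have length $\mathrm{poly}(\log n)$ with high probability.*

As in [3], we grow clusters that are too far apart to interact, and then order them arbitrarily. As in [2], at most one pair is very close at any time. In place of packing bounds we use random convex regions, obtained by applying the exponential shifts of Miller, Peng and Xu [11] to squared distances. Put $\lambda=\ln(8n)$.

**Lemma 3.** *Let $P$ be a set of at most $n$ points and let $D>0$. There are random convex regions $K_c\subseteq B(c,D)$, for $c\in P$, that are pairwise at least $D/(3\lambda)$ apart and whose union contains each point of $P$ with probability at least $1/5$.*

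*Proof.* Draw independent exponential variables $\xi_c$ with mean $\sigma=D^2/\lambda$. Put $f_c(x)=\|x-c\|^2-\xi_c$ and
$$K_c=\{x\in B(c,D): f_c(x)+\sigma\le f_{c'}(x)\text{ for all }c'\ne c\}.$$
This set is convex because each $f_{c'}-f_c$ is affine. For $x\in K_c$ and $y\in K_{c'}$, adding the two defining inequalities gives $\langle x-y,c-c'\rangle\ge\sigma$. Either $\|x-y\|>D$, or $\|c-c'\|\le3D$ and hence $\|x-y\|\ge\sigma/(3D)=D/(3\lambda)$.

Fix $x\in P$. For every real $t$ we have $\Pr[\xi_c\ge t+\sigma]\ge e^{-1}\Pr[\xi_c\ge t]$. So, given the other shifts, $c$ minimizes $f_c(x)$ with margin $\sigma$ with at least $1/e$ times the probability that it minimizes it at all. Summing over $c$, the minimizer has this margin with probability at least $1/e$.

With probability at least $1-ne^{-\lambda}=7/8$, all shifts are at most $D^2$. The minimizer $c$ satisfies $f_c(x)\le f_x(x)\le0$, so in that case $\|x-c\|\le D$. Finally, $1/e-1/8>1/5$. ∎

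```
StrictSeparate(C, δ)
1  Mark every cluster unfinished, and set D ← 24δλ²
2  while some cluster is unfinished do
3      Draw the regions of Lemma 3 for the current centroids
4      for each region K containing a centroid, in parallel, do
5          M ← any cluster with centroid in K
6          repeat                                        /* one batch */
7              z ← μ(M)
8              List the other clusters with centroid in K ∪ B(z,3δ),
                 nearest to z first
9              Merge them into M in this order, stopping as soon as
                 ‖μ(M) − z‖ > δ/4
10         until ‖μ(M) − z‖ ≤ δ/4
11         Mark M finished
12     end
13 end
```
**Algorithm 3:** A Strictly Close Merging Step

*Proof of Theorem 5.* Use Algorithm 3 with the scales $\delta_0,2\delta_0,\dots$ of Theorem 2. Consider a call that starts with minimum distance at least $\delta$.

*Regions do not interact.* By convexity, absorbing a cluster with centroid in $K$ does not increase the distance from $\mu(M)$ to $K$. Any other absorbed cluster is within $4\delta$ of $M$. By (1), such a merge $M\to M'$ moves the centroid by at most $4\delta(1-|M|/|M'|)\le4\delta\ln(|M'|/|M|)$. These bounds sum to at most $4\delta\ln n$.

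So $M$ and all clusters it lists lie within $4\delta\ln n+3\delta<4\delta\lambda$ of $K$. The regions are at least $8\delta\lambda$ apart, so these neighborhoods are disjoint, and we may treat the regions as processed one after another. Each neighborhood has diameter at most $2D+8\delta\lambda\le3D$, which bounds every merge distance.

*Separation.* When $M$ finishes, its last list has been exhausted. It is then more than $3\delta-\delta/4>2\delta$ from every other cluster. By induction, the clusters other than the one now growing are always at least $\delta$ apart, and the finished ones among them are more than $2\delta$ apart. In particular, the call ends with minimum distance above $2\delta$.

*Closeness.* At the start of a batch, at most one other centroid is at distance less than $\delta/2$ from $z$. If there is one, it forms the closest pair with $M$ and is merged first. Before any other merge, the remaining centroids are at least $\delta/2$ from $z$, and so at least $\delta/4$ from $\mu(M)$. The closeness is thus at most $3D/(\delta/4)=288\lambda^2$.

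*Chains.* By (1) with $r=3D$, every batch but the last multiplies $|M|$ by at least $1+\delta/(12D)$. So a region needs $O(\log^3 n)$ batches. All merges of a batch are determined together from the state at its start, by one sort and one prefix-sum computation, in logarithmic depth.

Every cluster with centroid in a region becomes part of a finished cluster, and the clusters left unfinished are unchanged. By Lemma 3, an unfinished cluster remains after $t$ passes of the while loop with probability at most $n(4/5)^t$. Over the $O(\log n)$ calls there are therefore $O(\log^5 n)$ consecutive batches, with high probability. ∎

## 6 Conclusion and Future Work

The parallelization theorems of [9] follow from two potential functions: $|X|\Delta(X)$ for the divisive methods and $\sum 1/|A|$ for centroid-linkage. For strict closeness we have bounded only the dependency chains, and we do not claim the round and memory bounds of Theorem 4. It would be interesting to obtain those bounds, and to decide whether constant strict closeness is compatible with polylogarithmic chains in arbitrary dimension.
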